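\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sb}{\bar{S}}

\begin{document}
\title{Spreading and the Convergence of\\ Endogenous Random Averaging Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Touri and Langbort proved that history-dependent random averaging converges almost surely if it is balanced in conditional expectation and all self-weights are bounded away from zero. We replace these two hypotheses by one weaker inequality, called spreading, which allows zero self-weights. We show that it gives trajectories of finite length, and we find the best constant in the underlying energy bound. Spreading is also necessary in the following sense: if a family of random rules for $r$ agents may be applied to any $r$ out of $m\ge 2r-1$ agents, then every adaptive schedule converges almost surely if and only if the family is uniformly spreading. For an arbitrary family of one-step laws, we prove that infinite flow stability under all adaptive choices is equivalent to the existence of a Lyapunov seminorm. Under a mild additional condition, spreading is needed only cumulatively in time, up to a bounded deficit.
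\end{abstract}

\section{Introduction}
We consider the recursion $x(k+1)=W(k+1)x(k)$ in $\R^m$, where $W(k+1)$ is a random row-stochastic matrix whose law may depend on the whole past. Gossip protocols, voter models and randomized bounded confidence models \cite{HK,TL} have this form. The basic questions are whether $x(k)$ converges and which agents agree in the limit.

In the deterministic theory, the usual hypothesis is that the two flows across each cut are comparable \cite{HT,BM1,BM2}. Later work allows their ratio to grow slowly \cite{MG}, or compares them only over time intervals \cite{MH,Xia,PCC,PFT}. For independent random matrices, Touri and Nedi\'c \cite{TN} proved convergence from balance and an aperiodicity condition, both imposed in expectation. They also treated weakly aperiodic adapted processes that are known to have a uniformly positive absolute probability process. The result closest to ours is that of Touri and Langbort \cite[Theorem~1]{TL}. It states that an adapted process converges, with clusters given by its infinite flow graph, if it is balanced in conditional expectation and $W_{ii}(k)\ge\gamma>0$ almost surely.

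Our aim is to find how far that theorem can be extended. We prove four results.
\begin{itemize}
\item One inequality, \emph{spreading}, can replace both hypotheses. It gives the stronger conclusion that trajectories have finite length with exponential tails, through an energy bound whose constant is optimal (Theorem~\ref{thm:main}).
\item For rules that act on any $r$ out of $m\ge2r-1$ agents, uniform spreading is necessary and sufficient for almost sure convergence under all adaptive schedules. The bound $2r-1$ cannot be lowered (Theorem~\ref{thm:exact}).
\item For any family of one-step laws, if all adapted processes drawn from it satisfy the conclusion of \cite{TL}, then they have a common energy bound and a common Lyapunov seminorm, and conversely (Theorem~\ref{thm:general}).
\item Spreading may be delayed, provided that its accumulated deficit is bounded and a weak substitute for positive self-weights holds (Theorem~\ref{thm:delay}).
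\end{itemize}
As an application, for $m\ge3$, balance with coefficient $\alpha$ and weak aperiodicity with coefficient $\gamma$ guarantee convergence of adapted processes exactly when $\gamma>(1-\alpha)/(1+\alpha)$.

Several of our tools come from earlier work. Weighted sums of the ordered states serve as Lyapunov functions in \cite{HT,BM1,TL}, and flows between different sets of equal size appear in the balanced asymmetry of \cite{BM1} and the weak reciprocity of \cite{TL}. The proof of Theorem~\ref{thm:main} refines that method. Our energy is a weighted form of Chazelle's $s$-energy \cite{Ch} with $s=1$. Theorem~\ref{thm:general} has a precedent for finite sets of deterministic matrices, where convergence of all left products is tied to bounded variation and paracontracting norms \cite{BE,VEB}. Theorem~\ref{thm:delay} uses a version of the evolving sets of Morris and Peres \cite{MP}; a related representation of averaging by random copying is studied in \cite{PVFT}.

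Section~\ref{sec:motivation} gives two motivating examples, and Section~\ref{sec:results} states the theorems. They are proved in Section~\ref{sec:proofs} and applied in Section~\ref{sec:implications}. Section~\ref{sec:conclusion} concludes.

\section{Motivation}\label{sec:motivation}
The first example shows why one wants to remove the bound on the self-weights. The second shows that its natural replacement fails.

\subsection{Opinion Dynamics Without Self-Confidence}
In the asynchronous Hegselmann--Krause model, a randomly chosen agent moves to the mean of all opinions within distance $\epsilon$ of her own. Suppose that she leaves her own opinion out of this mean, and stays put if she has no other neighbor. Or consider a gossip protocol in which the receiver sometimes copies the sender outright. In both cases the updating agent can have self-weight zero, so \cite[Theorem~1]{TL} does not apply. Section~\ref{sec:implications} covers both models.

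\subsection{A Rule That Fails Only Under Endogenous Scheduling}\label{sec:example}
Let an ordered pair of agents update with one of the matrices
\[
\begin{pmatrix}0&1\\ 1/2&1/2\end{pmatrix},\qquad
\begin{pmatrix}1/2&1/2\\ 0&1\end{pmatrix},
\]
chosen by a fair coin. Then $\E W_{12}=3\,\E W_{21}$, and $\E[W_{ii}W_{ij}]\ge\frac16\E W_{ij}$ for $i\ne j$. The rule is thus balanced and strongly aperiodic in the sense of \cite{TN}. Independent chains with these two properties converge almost surely \cite[Theorem~1]{TN}. So the dynamics converges for every sequence of pairs that is fixed in advance.

Now take three agents with values $0$, $y$ and $1$, where $0<y<1$. Put the middle agent in the first position, and the extreme agent farther from her in the second. Whatever the coin shows, one of the two ends with the extreme value and the other with the midpoint. The values $0$ and $1$ survive forever, and the middle value changes by at least $1/4$ at every step. The rule fails because the value in the first position never reaches more than one agent.

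\section{Spreading for Adapted Processes}\label{sec:results}
Let $m\ge2$ and $[m]=\{1,\dots,m\}$. A set $S\subset[m]$ is \emph{non-trivial} if neither it nor its complement $\Sb$ is empty, and $\one_S$ is its indicator vector. We write $W_{ST}=\sum_{i\in S,j\in T}W_{ij}$ and $W_{iT}=W_{\{i\}T}$. The entries of $x$ in decreasing order are $x_{[1]}\ge\dots\ge x_{[m]}$, and $d(x)=x_{[1]}-x_{[m]}$.

Throughout, $\{W(k)\}$ is a sequence of random stochastic matrices adapted to a filtration $\{\F_k\}$, the vector $x(0)$ is $\F_0$-measurable, and
\[
x(k+1)=W(k+1)x(k).
\]
Put $W(k:t)=W(k)\cdots W(t+1)$, with $W(t:t)=I$. The \emph{infinite flow graph} $G^\infty$ joins $i\neq j$ when $\sum_k(W_{ij}(k)+W_{ji}(k))=\infty$. The process is \emph{infinite flow stable} if, almost surely, $W(\infty:t)=\lim_kW(k:t)$ exists for all $t$, and its rows $i$ and $j$ agree for all $t$ exactly when $i$ and $j$ lie in the same component of $G^\infty$. This is the conclusion of \cite[Theorem~1]{TL}, whose ``only if'' part has to be read over all initial conditions, since a constant vector never changes. The process is \emph{$\alpha$-balanced}, where $0<\alpha\le1$, if
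\[
\E[W_{\Sb S}(k+1)\mid\F_k]\ge\alpha\,\E[W_{S\Sb}(k+1)\mid\F_k]
\]
for all $k$ and all non-trivial $S$.

For a stochastic matrix $W$ and a non-trivial $S$, define
\[
f_S(W)=W_{S\Sb}+W_{\Sb S},\qquad
b_S(W)=\min_{|T|=|S|}W_{\bar TS},\qquad
g_S(W)=\min_{i\in S}W_{iS}.
\]
Thus $f_S$ is the flow across the cut, and $b_S$ is the influence of $S$ that remains after discarding the $|S|$ agents it influences most. For trivial $S$ we set $f_S=b_S=0$. We write $\hat f_k(S)=\E[f_S(W(k+1))\mid\F_k]$, and define $\hat b_k(S)$ and $\hat g_k(S)$ in the same way.

\begin{definition}
Let $0<\kappa\le\frac12$. The process is \emph{$\kappa$-spreading} if $\hat b_k(S)\ge\kappa\hat f_k(S)$ almost surely, for all $k\ge0$ and all non-trivial $S$.
\end{definition}

The hypotheses of \cite{TL} imply this with $\kappa=\gamma\alpha/(1+\alpha)$; see Corollary~\ref{cor:balanced}. To state our stronger conclusion, define the \emph{energy} after time $t$ by
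\[
J_t=\sum_{k\ge t}e(W(k+1),x(k)),\qquad e(W,x)=\sum_{i,j}W_{ij}|x_i-x_j|.
\]
It dominates the length $\sum_{k\ge t}\|x(k+1)-x(k)\|_1$. We say that the process has \emph{energy bound} $C<\infty$ if $\E[J_t\mid\F_t]\le C\,d(x(t))$ for every starting time $t$ and every $\F_t$-measurable starting vector $x(t)$.

Define weights $w_1\ge\dots\ge w_m$ by
\begin{equation}\label{eq:weights}
w_{m+1-i}=-w_i,\qquad \kappa w_p=1+(1-\kappa)w_{p+1}\ \ (p<m/2),\qquad w_{m/2}=\frac1{2\kappa}\ \ (m\text{ even}),
\end{equation}
and let $C(m,\kappa)=\sum_{i\le m/2}w_i$.

\begin{theorem}\label{thm:main}
Every $\kappa$-spreading process is infinite flow stable and has energy bound $C=C(m,\kappa)$. Moreover,
\begin{equation}\label{eq:tail}
\Prb\big(J_0>n(2C+m)\,d(x(0))\big)\le2^{-n},\qquad n=1,2,\dots
\end{equation}
For all $m$ and $\kappa$, some $\kappa$-spreading process has $d(x(0))=1$ and $\E J_0=C(m,\kappa)$.
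\end{theorem}

For example, $C(m,\frac12)=\lfloor m^2/4\rfloor$. For fixed $m$ and small $\kappa$, the constant has order $\kappa^{-\lfloor m/2\rfloor}$. The same exponent occurs in the deterministic contraction estimate of \cite{MG}.

We turn to converses. Let $\Lc$ be a non-empty family of probability laws on $m\times m$ stochastic matrices. An \emph{$\Lc$-process} is an adapted process for which the conditional law of $W(k+1)$ given $\F_k$ lies in $\Lc$ almost surely, for all $k$. A \emph{scheduler} for $\Lc$ chooses this law as a function of $k$ and $W(1),\dots,W(k)$. We require the function to take countably many values, each on a Borel set. Every scheduler generates an $\Lc$-process, and its continuation after a finite history is again a scheduler.

A \emph{rule} for $r$ agents is a law on $r\times r$ stochastic matrices. To \emph{place} it is to assign distinct agents of $[m]$ to its $r$ positions, while the other agents keep their values. For a family $\Rc$ of rules, let $\Rc[m]$ consist of all placements of all its members.

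\begin{theorem}\label{thm:exact}
Let $\Rc$ be any non-empty family of rules for $r\ge2$ agents, and let $m\ge2r-1$. The following are equivalent.
\begin{enumerate}[a.]
\item For every scheduler for $\Rc[m]$ and every $x(0)\in\R^m$, the sequence $x(k)$ converges almost surely.
\item There is $\kappa>0$ such that $\E_\mu b_S\ge\kappa\,\E_\mu f_S$ for all $\mu\in\Rc$ and all non-trivial $S\subset[r]$.
\item All $\Rc[m]$-processes are infinite flow stable and have a common energy bound.
\end{enumerate}
If $r\le m\le2r-2$, there is a family for which (a) holds and (b) fails.
\end{theorem}

The hypotheses of \cite{TL} restrict only the one-step conditional law, and they are preserved when agents are relabelled or idle agents are added. By Theorem~\ref{thm:exact}, every hypothesis of this kind that guarantees convergence implies spreading. The next result needs no such invariance.

\begin{theorem}\label{thm:general}
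For any non-empty family $\Lc$, the following are equivalent.
\begin{enumerate}[a.]
\item For every scheduler and every $x(0)\in\R^m$, almost surely $x_i(k)-x_j(k)\to0$ for all edges $\{i,j\}$ of $G^\infty$.
\item There is a seminorm $V$ on $\R^m$ with $V(\one)=0$ such that
\[
\E_\mu\big[V(Wx)+e(W,x)\big]\le V(x)\qquad\text{for all }\mu\in\Lc,\ x\in\R^m.
\]
\item All $\Lc$-processes have a common energy bound.
\item All $\Lc$-processes are infinite flow stable.
\end{enumerate}
\end{theorem}

No compactness of $\Lc$ and no lower bound on positive weights is assumed. Our last theorem goes beyond one-step hypotheses.

\begin{theorem}\label{thm:delay}
Let $\kappa,\gamma>0$ and $\beta\ge0$ be constants. Suppose that almost surely, for all non-trivial $S$ and all $0\le s<t$,
\begin{equation}\label{eq:delay}
\kappa\sum_{k=s}^{t-1}\hat f_k(S)\le\beta+\sum_{k=s}^{t-1}\hat b_k(S)
\qquad\text{and}\qquad
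\hat g_s(S)+\hat b_s(S)\ge\gamma .
\end{equation}
Then the process has an energy bound $C$ that depends only on $m,\kappa,\beta,\gamma$. It satisfies \eqref{eq:tail} and is infinite flow stable.
\end{theorem}

Since $g_S\ge\max\{0,1-f_S\}$, a $\kappa$-spreading process satisfies \eqref{eq:delay} with $\beta=0$ and $\gamma=\kappa$. In general the second inequality cannot be dropped. Indeed, repeat the four steps ``2 copies 1, 1 copies 2, 2 copies 3, 3 copies 2''. Over each period $\sum b_S=\frac12\sum f_S$, so the first inequality holds for some $\beta$. Yet agent 2 oscillates between $x_1(0)$ and $x_3(0)$.

\section{Proofs of the Main Theorems}\label{sec:proofs}
We first record some identities. Let $S$ be non-trivial, $p=|S|$ and $v=W\one_S$. Then
\begin{equation}\label{eq:basic}
f_S=f_{\Sb}=\|v-\one_S\|_1=e(W,\one_S),\qquad b_S=\sum_{i>p}v_{[i]},\qquad b_{\Sb}=\sum_{i\le p}(1-v_{[i]}).
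\end{equation}
We also have
\begin{equation}\label{eq:sandwich}
g_S\,W_{\Sb S}\le b_S\le W_{\Sb S},\qquad\text{and hence}\qquad b_S+b_{\Sb}\le f_S.
\end{equation}
The upper bound comes from $T=S$. For the lower bound, $|T|=|S|$ gives $|S\setminus T|=|T\setminus S|$, so $W_{\bar TS}\ge g_S|T\setminus S|+\sum_{i\in\Sb\setminus T}v_i\ge g_S\sum_{i\in\Sb}v_i$.

Given $x$, let $S_p$ index its $p$ largest entries, with ties broken by label, and let $\Delta_p=x_{[p]}-x_{[p+1]}$. Then
\begin{equation}\label{eq:layers}
x=x_{[m]}\one+\sum_{p=1}^{m-1}\Delta_p\one_{S_p},\qquad e(W,x)=\sum_{p=1}^{m-1}\Delta_pf_{S_p}(W).
\end{equation}
We use freely that $e(W,\cdot)$ is a seminorm, and that a stochastic matrix increases neither $d$ nor $\|\cdot\|_\infty$.

\subsection{Sufficiency of Spreading}

\begin{proposition}\label{prop:energy}
A process with energy bound $C$ is infinite flow stable and satisfies \eqref{eq:tail}.
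\end{proposition}
\begin{proof}
Almost surely, the energy is finite for every starting time and every standard basis vector. All these trajectories have finite length, so $W(\infty:t)$ exists for all $t$. If the limits at the two ends of an edge of $G^\infty$ differed, that edge would contribute infinite energy. Conversely, if $S\neq[m]$ is a component of $G^\infty$, then
\[
\|W(\infty:t)\one_S-\one_S\|_\infty\le\sum_{k>t}f_S(W(k))\to0\qquad(t\to\infty).
\]
So for large $t$, the rows in $S$ differ from the rows outside $S$.

For \eqref{eq:tail}, put $D=d(x(0))$ and cut time into stages, each ending as soon as its own energy exceeds $2CD$. By Markov's inequality, each stage ends with conditional probability at most $\frac12$. One step has energy at most $mD$, so a stage has energy at most $(2C+m)D$. The event in \eqref{eq:tail} therefore requires $n$ stages to end.
\end{proof}

\begin{proposition}\label{prop:drift}
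Let $w_1\ge\dots\ge w_m$ be any real numbers and $V(x)=\sum_iw_ix_{[i]}$. For every stochastic $W$ and every $x$,
\[
V(Wx)-V(x)\le\sum_{p=1}^{m-1}\Delta_p\big(w_{p+1}b_{S_p}(W)-w_pb_{\Sb_p}(W)\big).
\]
\end{proposition}
\begin{proof}
The function $V$ is the maximum of $\sum_iw_ix_{\pi(i)}$ over permutations $\pi$, so it is sublinear. Also $V(x+c\one)=V(x)+cV(\one)$. By \eqref{eq:layers},
\[
V(Wx)-V(x)\le\sum_p\Delta_p\big(V(W\one_{S_p})-V(\one_{S_p})\big).
\]
With $v=W\one_{S_p}$, the last bracket equals $\sum_{i>p}w_iv_{[i]}-\sum_{i\le p}w_i(1-v_{[i]})$. Now use \eqref{eq:basic} and the monotonicity of the weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the weights \eqref{eq:weights}, so that $0\le V(x)\le C(m,\kappa)d(x)$. We claim that for $|S|=p$,
\[
w_{p+1}\hat b_k(S)-w_p\hat b_k(\Sb)\le-\hat f_k(S).
\]
By spreading and \eqref{eq:sandwich}, both $\hat b_k(S)$ and $\hat b_k(\Sb)$ lie between $\kappa\hat f_k(S)$ and $(1-\kappa)\hat f_k(S)$. For $p<m/2$, the claim follows from $w_{p+1}\ge0$ and the recursion. For $p=m/2$, it follows from $w_p=-w_{p+1}=1/(2\kappa)$. For $p>m/2$, it is the same inequality as the claim for $\Sb$.

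The sets $S_p$ and gaps $\Delta_p$ of $x(k)$ are $\F_k$-measurable. Proposition~\ref{prop:drift} and \eqref{eq:layers} therefore give
\begin{equation}\label{eq:super}
\E\big[V(x(k+1))+e(W(k+1),x(k))\mid\F_k\big]\le V(x(k)).
\end{equation}
Summing over $k$ gives the energy bound, and Proposition~\ref{prop:energy} applies.

To attain the constant, start from $\one_S$ with $|S|=\lfloor m/2\rfloor$. While both values $0$ and $1$ are present, pick agents $i$ and $j$ with different values, and proceed as follows.
\begin{itemize}
\item If the two camps differ in size, take $i$ in the smaller one. With probability $\kappa$ agent $i$ copies $j$, and otherwise $j$ copies $i$.
\item If they have equal size, each of the two copying moves has probability $q=2\kappa/(1+2\kappa)$. With the remaining probability, $i$ and $j$ exchange values.
\end{itemize}
After consensus, use the identity. A cut that does not separate $i$ and $j$ has no flow. A separating cut has $\hat f=1$ and $\hat b\in\{\kappa,1-\kappa\}$ in the first case, and $\hat f=2-2q$ and $\hat b=q=\kappa\hat f$ in the second. So the process is $\kappa$-spreading.

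If the smaller camp has $p$ members, the mean change of $V$ is $-\kappa w_p+(1-\kappa)w_{p+1}=-1$ in the first case. In the second it is $-2qw_{m/2}=-(2-2q)$. Thus \eqref{eq:super} is an equality. Consensus is reached almost surely, because from every state it is reached within $m$ steps with probability bounded below. Hence $\E J_0=V(\one_S)=C(m,\kappa)$.
\end{proof}

\subsection{Necessity of Spreading}
A cut that fails to spread may carry much less flow than other cuts. The next proposition amplifies such a failure to a fixed size.

\begin{proposition}\label{prop:amplify}
Suppose that condition (b) of Theorem~\ref{thm:exact} fails. Then there are a non-trivial $S\subset[r]$ and $\eta>0$ with the following property. For every $\epsilon>0$, there are $\mu\in\Rc$ and an almost surely finite stopping time $\tau$ for independent samples $W(1),W(2),\dots$ from $\mu$, such that $\Phi=W(\tau:0)$ satisfies
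\[
\|\Phi\one_S-\one_S\|_\infty\ge\eta\ \text{ almost surely},\qquad \E\,(\Phi\one_S)_{[|S|+1]}\le\epsilon .
\]
\end{proposition}
\begin{proof}
For a sequence $\mu_n\in\Rc$, write $b_n(T)=\E_{\mu_n}b_T$ and $f_n(T)=\E_{\mu_n}f_T$. Call $T$ \emph{deficient} if $f_n(T)>0$ for all $n$ and $b_n(T)/f_n(T)\to0$. Since (b) fails, some sequence has a deficient set. There are finitely many sets, so after passing to a subsequence we may assume the following.
\begin{itemize}
\item There is $\kappa\in(0,\frac12]$ with $b_n(T)\ge\kappa f_n(T)$ for all $n$ and all non-deficient $T$.
\item One deficient set $S$ maximizes $f_n$ among the deficient sets, for all $n$.
\item With $\varphi_n=f_n(S)$, we have $b_n(S)\le\varphi_n/2$ for all $n$.
\end{itemize}
Put $p=|S|$ and $\eta=\kappa^p/8$. Run the rule $\mu_n$ from $y(0)=\one_S$, and let $\tau$ be the first time at which $\|y(k)-\one_S\|_\infty\ge\eta$. We will show that $\E\tau=O(1/\varphi_n)$.

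Apply Proposition~\ref{prop:drift} in dimension $r$ to $U(y)=\sum_{i\le p}\kappa^iy_{[i]}$. For $k<\tau$, the vector $y(k)$ has $S_p=S$, $\Delta_p\ge\frac12$ and $\sum_{l<p}\Delta_l\le\eta$. The terms with $l>p$ vanish. For $l<p$ and $T=S_l$, the mean coefficient of $\Delta_l$ is $\kappa^l(\kappa b_n(T)-b_n(\bar T))$. If $\bar T$ is not deficient, this is at most $0$, since $b_n(T)\le f_n(\bar T)$. If $\bar T$ is deficient, it is at most $f_n(\bar T)\le\varphi_n$. Hence, on $\{k<\tau\}$,
\[
\E[U(y(k+1))-U(y(k))\mid\F_k]\le\eta\varphi_n-\tfrac12\kappa^pb_n(\Sb).
\]

Let $\pi_n$ be the $\mu_n$-probability that $\|W\one_S-\one_S\|_\infty\ge\frac12$. Outside this event, \eqref{eq:basic} gives $f_S=b_S+b_{\Sb}$. Since always $f_S\le r$,
\[
b_n(\Sb)+r\pi_n\ge\varphi_n-b_n(S)\ge\varphi_n/2 .
\]
If $k<\tau$ and $W(k+1)$ lies in this event, then $\|y(k+1)-\one_S\|_\infty\ge\frac12-\eta\ge\eta$, so $\tau=k+1$. Before time $\tau$, the process
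\[
U(y(k))+\tfrac12r\kappa^p\,1_{\{k<\tau\}}
\]
therefore has conditional drift at most $\eta\varphi_n-\frac14\kappa^p\varphi_n=-\eta\varphi_n$. It takes values in $[0,1+r]$, so $\E\tau\le(1+r)/(\eta\varphi_n)$.

Finally, for $k<\tau$ we have $y(k)\le y_{[p+1]}(k)\one+\one_S$ entrywise. By \eqref{eq:basic}, this gives $y_{[p+1]}(k+1)\le y_{[p+1]}(k)+b_S(W(k+1))$. Thus
\[
\E\,y_{[p+1]}(\tau)\le b_n(S)\,\E\tau\le\frac{1+r}{\eta}\cdot\frac{b_n(S)}{\varphi_n}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\tilde W$ be a placement of $W$, let $S\subset[m]$, and let $S'$ be the set of positions filled by members of $S$. The vector $\tilde W\one_S$ consists of $W\one_{S'}$, of $|S|-|S'|$ ones, and of zeros. By \eqref{eq:basic}, $b_S(\tilde W)=b_{S'}(W)$ and $f_S(\tilde W)=f_{S'}(W)$. So (b) implies (c) by Theorem~\ref{thm:main}. Clearly (c) implies (a).

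Suppose that (b) fails, and take $S$ and $\eta$ from Proposition~\ref{prop:amplify}. Put $p=|S|$ and $q=r-p$. We use only $p+2q\le2r-1$ of the agents. Initially $q$ of them have value $1$ and the others have value $0$.

The schedule proceeds in rounds $t=1,2,\dots$. At the start of a round, split these agents into the $q$ lowest, $Z$, the $q$ highest, $O$, and the $p$ remaining ones, $M$. Call $\max_Zx+1-\min_Ox$ the \emph{error}; it starts at $0$. Assign $M$ to the positions $S$, and either $Z$ or $O$ to the positions $\Sb$, each in order of labels. Let $u^Z,u^O\in\R^r$ be the two resulting vectors of values. With the chosen placement, run a stopped product $\Phi_t$ from Proposition~\ref{prop:amplify} for which $\lambda_t=(\Phi_t\one_S)_{[p+1]}$ has mean at most $2^{-t}\eta/8$.

Either choice increases the error by at most $\lambda_t$. Indeed, $u^Z\le(\max_Zx)\one+\one_S$. So if $Z$ is chosen, at least $q$ agents end with value at most $\max_Zx+\lambda_t$, and $O$ is untouched. The other case follows by replacing $x$ with $\one-x$. By Markov's inequality, with probability at least $\frac12$ the error is at most $\eta/4$ at the start of every round.

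When the error is at most $\eta/4$, we have $\|u^O-u^Z-\one_{\Sb}\|_\infty\le\eta/4$. Hence, almost surely,
\[
\|(\Phi_t-I)(u^O-u^Z)\|_\infty\ge\eta-2\cdot\eta/4=\eta/2 .
\]
So for at least one $u\in\{u^Z,u^O\}$, the event $\|(\Phi_t-I)u\|_\infty\ge\eta/4$ has conditional probability at least $\frac12$. The scheduler takes the placement for which this probability is larger, and $Z$ in case of a tie. This is a Borel function of the current state. By the conditional Borel--Cantelli lemma, with probability at least $\frac12$ infinitely many rounds move the state by at least $\eta/4$. Thus (a) fails.

For the last assertion, consider the rule in which all $r$ participants adopt the mean of the first $r-1$. It has $b_{\{r\}}=0$ and $f_{\{r\}}=1$, so (b) fails. Let $r\le m\le2r-2$ and fix any sequence of placements. Let $H$ be the set of agents that participate infinitely often. Start at any time after which only $H$ participates, and rescale so that the values on $H$ span $[0,1]$. (If they are equal, there is nothing to prove.)

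Let $P$ be the set of agents that have participated since that time. After one step, $|P|\ge r$ and $d(x_P)=0$. From then on, any $r-1$ agents include a member of $P$. A step that does not enlarge $P$ decreases neither $\min_Px$ nor $1-\max_Px$. A step that enlarges $P$ divides each of them by at most $r-1$. When $P$ becomes $H$, we therefore have $d(x_H)\le1-(r-1)^{-m}$. Repeating the argument shows that the nested intervals spanned by $x_H$ shrink to a point, so (a) holds.
\end{proof}

\subsection{Arbitrary Families of Laws}
In the next two propositions, we assume condition (a) of Theorem~\ref{thm:general}. For $t>0$, let
\[
R_t=\sum_{k\ge0}\sum_{i,j}W_{ij}(k+1)\,1_{\{|x_i(k)-x_j(k)|>t\}}
\]
be the total weight exchanged over distances greater than $t$. Condition (a) implies that $R_t<\infty$ almost surely under each scheduler. We first make this uniform. The device of chaining nearly optimal strategies is familiar from gambling theory \cite{DS}.

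\begin{proposition}\label{prop:uniform}
For each $\epsilon\in(0,\frac12)$ there is $N$ such that $\Prb(R_{2\epsilon}\ge N)\le\frac12$ for all schedulers and all $x(0)\in[0,1]^m$.
\end{proposition}
\begin{proof}
For $x\in[0,1]^m$ and $N\ge1$, define
\[
H_N(x)=\sup_\sigma\E_{\sigma,x}\int_\epsilon^11_{\{R_t\ge N\}}\,dt,
\]
where $\sigma$ runs over schedulers and $x(0)=x$. If $\|x-x'\|_\infty\le h$, then along any matrix sequence, $R_{t+2h}$ computed from $x$ is at most $R_t$ computed from $x'$. So $H_N$ is $2$-Lipschitz. Hence $H_N$ decreases uniformly to a $2$-Lipschitz function $H$ with values in $[0,1]$.

Let $\tau$ be the first $n$ such that the terms $k<n$ of $R_\epsilon$ add up to at least $1$. Let $t\ge\epsilon$. If $\tau=\infty$, then $R_t\le1$. Otherwise the terms $k<\tau$ contribute at most $m+1$ to $R_t$. Conditioning at time $\tau$ gives $H_{N+m+1}(x)\le\sup_\sigma\E_{\sigma,x}[1_{\{\tau<\infty\}}H_N(x(\tau))]$. By uniform convergence,
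\begin{equation}\label{eq:H}
H(x)\le\sup_\sigma\E_{\sigma,x}\big[1_{\{\tau<\infty\}}H(x(\tau))\big].
\end{equation}

Suppose that $H(x(0))>0$ for some $x(0)$. Choose $\eta_n\in(0,\epsilon/4]$ with $5\sum_n\eta_n<H(x(0))$, and build a scheduler in stages. At stage $n$, round the current state $x$ to a point $x'$ of a fixed finite $\eta_n$-net of the cube. Run a scheduler that comes within $\eta_n$ of the supremum in \eqref{eq:H} for $x'$, until the time $\tau$ computed from $x'$. Only countably many schedulers are combined, so the result is a scheduler.

During stage $n$, the true trajectory stays within $\eta_n$ of the one started from $x'$. So the conditional mean of $H$ at the end of the stage, counted as $0$ if the stage never ends, is at least $H(x)-5\eta_n$. It follows that all stages end with probability at least $H(x(0))-5\sum_n\eta_n>0$. Each completed stage adds at least $1$ to $R_{\epsilon/2}$, which contradicts (a).

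Hence $H=0$, and $H_N\le\epsilon/2$ everywhere for some $N$. The integral that defines $H_N$ is at least $\epsilon$ when $R_{2\epsilon}\ge N$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:finite}
There is $K<\infty$ such that $\E J_0\le K\,d(x(0))$ for all schedulers and all $x(0)\in\R^m$.
\end{proposition}
\begin{proof}
For non-empty $B\subseteq[m]$, let $W^B$ be the stochastic matrix indexed by $B$ whose off-diagonal entries are those of $W$. If $y(k+1)=W^B(k+1)y(k)$ and $A\subseteq B$, then the restriction $y_A$ satisfies
\begin{equation}\label{eq:input}
y_A(k+1)=W^A(k+1)y_A(k)+\xi(k),\qquad \|\xi(k)\|_1\le W_{A,B\setminus A}(k+1)\,d(y(k)).
\end{equation}
Put $\delta=1/(12m^2)$, and let $\zeta_B$ be the first $n$ with $\sum_{k=1}^nW_{B\bar B}(k)\ge(m+1-|B|)\delta$. We prove by induction on $|B|$ that there is $K_B<\infty$ with
\begin{equation}\label{eq:claim}
\E\sum_{k<\zeta_B}e(W^B(k+1),y(k))\le K_B\,d(y(0))
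\end{equation}
for all schedulers and all $y(0)\in\R^B$. Since $\zeta_{[m]}=\infty$, this suffices. Once \eqref{eq:claim} is known for a set, it also holds conditionally from any stopping time, with $\zeta$ counted afresh and with any starting vector known at that time.

Singletons have no energy. Let $|B|\ge2$, and rescale so that $y(0)\in[0,1]^B$. We divide time into windows $[s_l,s_{l+1})$, with $s_0=0$. For each non-empty $A\subsetneq B$, let $t_l(A)$ be the first $n$ with
\[
\sum_{k=s_l+1}^n\big(W_{A,B\setminus A}(k)+W_{B\setminus A,A}(k)\big)\ge\delta,
\]
and set $s_{l+1}=\max_At_l(A)$. These stopping times may be infinite.

\emph{Each window has bounded mean energy before $\zeta_B$.} Fix $A$, put $u=\min\{t_l(A),\zeta_B\}$, and consider the steps $s_l\le k<u$. The pairs separated by $A$ contribute at most $\delta+m$. For the pairs inside $A$, \eqref{eq:input} gives
\[
y_A(k)=W^A(k:s_l)y_A(s_l)+\sum_{n=s_l}^{k-1}W^A(k:n+1)\xi(n).
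\]
For $n<u$ we have
\[
\sum_{k=s_l+1}^nW_{A\bar A}(k)<\delta+(m+1-|B|)\delta\le(m+1-|A|)\delta .
\]
So $\zeta_A$, counted from any time in $[s_l,u)$, does not occur before $u$. We may thus apply \eqref{eq:claim} for $A$ to $y_A(s_l)$ at time $s_l$, and to the $\F_{n+1}$-measurable vector $\xi(n)1_{\{s_l\le n,\ n+1<u\}}$ at time $n+1$. Since $d(\xi)\le\|\xi\|_1$, the diameters of the latter vectors add up to at most $\delta$. By subadditivity of $e$, the pairs inside $A$ contribute at most $2K_A$ in mean. The same argument applies to $B\setminus A$. The window ends at $t_l(A)$ for some $A$, so its mean energy before $\zeta_B$ is at most
\[
K'=\sum_A\big(m+1+2K_A+2K_{B\setminus A}\big).
\]

\emph{A bounded number of windows contracts the diameter.} We use a gap argument as in \cite[Lemma~3]{TN}. Take $N$ from Proposition~\ref{prop:uniform} with $2\epsilon=1/(4m)$, and put $L=\lceil N/\delta\rceil$. Extend $y(0)$ by zeros to $x(0)\in[0,1]^m$, and let $x(k)$ follow the full dynamics. By \eqref{eq:input}, $\|x_B(k)-y(k)\|_\infty\le m\delta$ for $k<\zeta_B$.

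Suppose that $s_L<\zeta_B$ and $d(y(s_L))>\frac12$. For each $l<L$, there is then a set $A$ with $\min_Ay(s_l)-\max_{B\setminus A}y(s_l)>1/(2m)$. By \eqref{eq:input}, this gap shrinks by less than $\delta$ before time $t_l(A)$. So for $i\in A$, $j\in B\setminus A$ and $s_l\le k<t_l(A)$,
\[
x_i(k)-x_j(k)>\frac1{2m}-(2m+1)\delta\ge\frac1{4m}.
\]
Each of the $L$ windows therefore adds at least $\delta$ to $R_{1/(4m)}$, and $R_{1/(4m)}\ge N$. This has probability at most $\frac12$. Hence
\[
\E\big[1_{\{s_L<\zeta_B\}}\,d(y(s_L))\big]\le\tfrac34 .
\]

Now rescale and repeat at the times $s_L,s_{2L},\dots$. Counting $\zeta_B$ afresh can only postpone it. So the $n$th block of $L$ windows has mean energy at most $(3/4)^{n-1}LK'$ before $\zeta_B$. Every window contains at least one step, so the blocks cover all times. This proves \eqref{eq:claim} with $K_B=4LK'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
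Assume (a). By Proposition~\ref{prop:finite}, each function $x\mapsto\E_{\sigma,x}J_0$ is a seminorm bounded by $Kd(x)$. So is their supremum $V$, and all of them are $2K$-Lipschitz for $\|\cdot\|_\infty$.

Fix $\mu\in\Lc$, $x$ and $\eta>0$. Use $\mu$ in the first step, round $W(1)x$ to a finite $\eta$-net of its bounded range, and continue with a scheduler that is $\eta$-optimal for the net point. This gives
\[
V(x)\ge\E_\mu[e(W,x)+V(Wx)]-(4K+1)\eta .
\]
Letting $\eta\to0$ proves (b).

If (b) holds, then $V\le Cd$ for some $C$, and \eqref{eq:super} holds for every $\Lc$-process. Summing gives (c). Proposition~\ref{prop:energy} shows that (c) implies (d), and (d) clearly implies (a).
\end{proof}

\subsection{Delayed Spreading}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
The hypotheses are preserved by a shift of time. By \eqref{eq:layers}, subadditivity and Proposition~\ref{prop:energy}, it suffices to bound $\E[J_0\mid\F_0]$ when $x(0)=\one_{X_0}$ for a fixed set $X_0$.

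Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of $\F_\infty=\sigma(\bigcup_k\F_k)$. Put $\mathcal G_k=\F_k\vee\sigma(U_1,\dots,U_k)$, and define random sets by
\[
X_{k+1}=\{i: W_{iX_k}(k+1)\ge U_{k+1}\}.
\]
By induction, $\E[\one_{X_k}\mid\F_\infty]=x(k)$. Given $X_k=S$ and $v=W(k+1)\one_S$, the probability that the set changes lies between $\|v-\one_S\|_\infty\ge f_S/m$ and $\|v-\one_S\|_1=f_S$. By Jensen's inequality,
\begin{equation}\label{eq:changes}
e(W(k+1),x(k))\le\E[f_{X_k}(W(k+1))\mid\F_\infty]\le m\,\Prb(X_{k+1}\ne X_k\mid\F_\infty).
\end{equation}
So it is enough to bound the mean number of changes.

Condition on $\mathcal G_s$, and suppose that $X_s=S$ is non-trivial. Let $\tau$ be the first time after $s$ with $X_\tau\ne S$. For a step from $S$ at time $k$, let $u_k$ be the probability, given $\F_k$, of moving to a set of larger size. Let $a_k$ be the probability of any other change. We have
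\[
u_k=\E\big[(W(k+1)\one_S)_{[|S|+1]}\mid\F_k\big]\ge\hat b_k(S)/m,\qquad a_k\le\hat f_k(S).
\]
The new set contains $S$ with probability $\hat g_k(S)$. Hence
\[
1-a_k\ge\max\{u_k,\hat g_k(S)\}\ge\gamma':=\gamma/(m+1).
\]

Put $A_n=\sum_{k=s}^{n-1}u_k$ and $Q_n=\prod_{k=s}^{n-1}(1-a_k)^{-1}$, and let $\rho$ be the first $n$ with $A_n\ge1$. For $n\le\rho$ we have $A_n\le2$, so \eqref{eq:delay} gives $\sum_{k=s}^{n-1}a_k\le(\beta+2m)/\kappa$. Since $(1-a_k)^{-1}\le\exp(a_k/\gamma')$,
\[
Q_n\le K:=\exp\frac{\beta+2m}{\kappa\gamma'}\qquad(n\le\rho).
\]
Define $Y_n=Q_n(1-A_n)/2$ for $s\le n<\tau$. Set $Y_\tau=Q_\tau$ if $|X_\tau|>|S|$, and $Y_\tau=0$ otherwise. For $n<\min\{\tau,\rho\}$, write $y=(1-A_n)/2\in(0,\frac12]$. Then
\[
\E[Y_{n+1}\mid\mathcal G_n]=Q_{n+1}\big(u_n+(1-u_n-a_n)(y-u_n/2)\big)\ge Q_{n+1}(1-a_n)y=Y_n .
\]
Stopped at $\min\{\tau,\rho\}$, the process $Y$ is thus a submartingale with $|Y|\le K$ and $Y_s=\frac12$. Its limit can be positive only if the set never changes again, or if its next change increases its size. This event therefore has conditional probability at least $c=1/(2K)$.

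Trivial sets never change, and a non-empty set can grow at most $m-1$ times in a row. Apply the last bound at the successive times of change. From time $0$, and from each time of change, there are fewer than $m$ further changes with conditional probability at least $c^m$. So the mean number of changes is at most $mc^{-m}$. By \eqref{eq:changes}, the process has energy bound $m^2(2K)^m$.
\end{proof}

\section{Implications}\label{sec:implications}
We now recover the theorem of \cite{TL} and return to the examples of Section~\ref{sec:motivation}.

\subsection{Balanced Processes, Opinion Dynamics and Gossip}

\begin{corollary}\label{cor:balanced}
An $\alpha$-balanced adapted process is $\kappa$-spreading with $\kappa=c\alpha/(1+\alpha)$, so that Theorem~\ref{thm:main} applies, in each of the following cases.
\begin{enumerate}[a.]
\item $W_{ii}(k)\ge\gamma>0$ for all $i$ and $k$. Here $c=\gamma$.
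\item For all $k$, the rows of $W(k+1)$ are independent given $\F_k$, and $\E[W_{ii}(k+1)\mid\F_k]\ge\gamma>0$ for all $i$. Here $c=\gamma^{m-1}$.
\item The non-zero off-diagonal entries of each $W(k)$ lie in one row or in one column. Here $c=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Balance gives $\E[W_{\Sb S}(k+1)\mid\F_k]\ge\frac{\alpha}{1+\alpha}\hat f_k(S)$. We combine this with \eqref{eq:sandwich}. In case (a), $g_S\ge\gamma$. In case (b), $g_S\ge\prod_{i\in S}W_{ii}$, and the factors are conditionally independent of each other and of $W_{\Sb S}$. In case (c), either $W_{\Sb S}=0$, or $W_{S\Sb}=0$ and then $g_S=1$.
\end{proof}

Case (a) is the setting of \cite[Theorem~1]{TL}. Case (c) covers the Hegselmann--Krause variant of Section~\ref{sec:motivation}, provided that each agent is chosen with conditional probability at least $p_0>0$. The neighbor relation is symmetric, so $\alpha=p_0/m$ works. Case (c) also covers one-way gossip with any random step size in $[0,1]$. Here we assume that, given the past, the step size is independent of the chosen pair, and that each ordered pair is at least $\alpha$ times as likely as its reverse.

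The next corollary carries the approximate reciprocity condition of \cite{PFT} over to history-dependent processes.

\begin{corollary}
Suppose that $W_{ii}(k)\ge\gamma>0$ for all $i$ and $k$. Suppose also that there are constants $\alpha>0$ and $\beta\ge0$ such that almost surely, for all $s<t$ and all non-trivial $S$,
\[
\alpha\sum_{k=s}^{t-1}\E[W_{S\Sb}(k+1)\mid\F_k]\le\beta+\sum_{k=s}^{t-1}\E[W_{\Sb S}(k+1)\mid\F_k].
\]
Then the process has an energy bound and is infinite flow stable.
\end{corollary}
\begin{proof}
We have $g_S\ge\gamma$. By \eqref{eq:sandwich}, condition \eqref{eq:delay} holds with $\kappa=\gamma\alpha/(1+\alpha)$.
\end{proof}

\subsection{Balance Versus Aperiodicity}
Following \cite{TN}, call an adapted process \emph{$\gamma$-weakly aperiodic} if, for all $i\ne j$ and all $k$,
\[
\E\Big[\sum_lW_{li}(k+1)W_{lj}(k+1)\,\Big|\,\F_k\Big]\ge\gamma\,\E[W_{ij}(k+1)+W_{ji}(k+1)\mid\F_k].
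\]
Section~\ref{sec:example} showed that aperiodicity in expectation cannot always replace the bound on the self-weights. For weak aperiodicity, we can say exactly when it does.

\begin{corollary}
Let $m\ge3$, $0<\alpha\le1$ and $\gamma>0$. The dynamics of all $\alpha$-balanced, $\gamma$-weakly aperiodic adapted processes on $m$ agents converge almost surely if and only if
\[
\gamma>\theta:=\frac{1-\alpha}{1+\alpha}.
\]
\end{corollary}
\begin{proof}
Let $v=W\one_S$. By \eqref{eq:basic},
\[
b_S+b_{\Sb}\ge\sum_lv_l(1-v_l)=\sum_{i\in S,\,j\in\Sb}\sum_lW_{li}W_{lj},\qquad b_S-b_{\Sb}=W_{\Sb S}-W_{S\Sb}.
\]
The conditional means of these two expressions are at least $\gamma\hat f_k(S)$ and $-\theta\hat f_k(S)$, respectively. Adding them gives $2\hat b_k(S)\ge(\gamma-\theta)\hat f_k(S)$. So Theorem~\ref{thm:main} applies if $\gamma>\theta$.

Now let $\gamma\le\theta$, so that $0<\theta<1$. For $0<\epsilon\le1-\theta$, define $a_1,a_2,s\ge0$ by
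\[
a_1-a_2=\theta\epsilon,\qquad a_1+a_2=\frac{\theta\epsilon}{1-\epsilon},\qquad a_1+a_2+2s=\epsilon .
\]
Consider the following rule for two agents. With probability $a_i/\epsilon$, agent $i$ alone moves, giving weight $\epsilon$ to the other. With probability $s$, they exchange values. These probabilities add up to at most $1$, and otherwise nothing happens. Then
\[
\E W_{12}=\frac{(1+\theta)\epsilon}2,\qquad \E W_{21}=\frac{(1-\theta)\epsilon}2=\alpha\,\E W_{12},\qquad \E\sum_lW_{l1}W_{l2}=\theta\epsilon .
\]
So all placements of these rules are $\alpha$-balanced and $\gamma$-weakly aperiodic. However,
\[
\frac{\E b_{\{1\}}}{\E f_{\{1\}}}=\frac{a_2}{\epsilon}=\frac{\theta\epsilon}{2(1-\epsilon)}\to0\qquad(\epsilon\to0).
\]
Theorem~\ref{thm:exact} with $r=2$ gives a scheduler under which convergence fails with positive probability.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
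Balance and positive self-weights can be replaced by the single condition of spreading, which yields finite length as well as convergence. For rules placed freely on $r$ out of $m\ge2r-1$ agents, no weaker condition guarantees convergence under all adaptive schedules. For arbitrary families of laws, infinite flow stability under all adaptive choices is equivalent to a uniform energy bound and to the existence of a Lyapunov seminorm.

This last criterion is not a finite test. We leave open whether an explicit cut condition can be given when rules may be placed only along a fixed graph.

\begin{thebibliography}{99}
\bibitem{TL} B.~Touri and C.~Langbort, ``On endogenous random consensus and averaging dynamics,'' arXiv:1401.3217.
\bibitem{HK} R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence: models, analysis, and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, 2002.
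\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' arXiv:1102.2361.
\bibitem{BM1} S.~Bolouki and R.~P. Malham\'e, ``Linear consensus algorithms based on balanced asymmetric chains,'' \emph{IEEE Trans. Automat. Control}, vol.~60, 2015.
\bibitem{BM2} S.~Bolouki and R.~P. Malham\'e, ``Consensus algorithms and the decomposition-separation theorem,'' arXiv:1303.6674.
\bibitem{MG} S.~Martin and A.~Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' arXiv:1105.2755.
\bibitem{MH} S.~Martin and J.~M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' arXiv:1409.8332.
\bibitem{Xia} W.~Xia, G.~Shi, Z.~Meng, M.~Cao, and K.~H. Johansson, ``Persistent flows and non-reciprocal interactions in deterministic networks,'' arXiv:1705.07532.
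\bibitem{PCC} A.~V. Proskurnikov, G.~Calafiore, and M.~Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' arXiv:1910.14465.
\bibitem{PFT} R.~Parasnis, M.~Franceschetti, and B.~Touri, ``Towards a Perron--Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573.
\bibitem{TN} B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' arXiv:1110.1751.
\bibitem{Ch} B.~Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011.
\bibitem{BE} W.-J. Beyn and L.~Elsner, ``Infinite products and paracontracting matrices,'' \emph{Electron. J. Linear Algebra}, vol.~2, 1997.
\bibitem{VEB} A.~Vladimirov, L.~Elsner, and W.-J. Beyn, ``Stability and paracontractivity of discrete linear inclusions,'' \emph{Linear Algebra Appl.}, vol.~312, 2000.
\bibitem{MP} B.~Morris and Y.~Peres, ``Evolving sets, mixing and heat kernel bounds,'' \emph{Probab. Theory Related Fields}, vol.~133, 2005.
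\bibitem{PVFT} R.~Parasnis, A.~Verma, M.~Franceschetti, and B.~Touri, ``A random adaptation perspective on distributed averaging,'' arXiv:2206.12709.
\bibitem{DS} L.~E. Dubins and L.~J. Savage, \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\end{thebibliography}
\end{document}
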